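# A short proof of the $B$-space characterization of nonlinear Courant element approximation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Karaivanov, Petrushev and Sharpley studied $n$-term approximation in $L_p$ by Courant elements over a locally regular multilevel triangulation $\mathcal T$ of a bounded polygonal domain. Let $1/\tau=\alpha+1/p$, where $\alpha>0$ if $0<p<\infty$ and $\alpha>1$ if $p=\infty$. Their main theorem identifies the smoothness space $B^\alpha_\tau(\mathcal T)$ with the approximation spaces $A^\alpha_\tau$ of best approximation and of three algorithms: "threshold" ($p<\infty$), "trim and cut", and "push the error" ($p=\infty$). We give a short, self-contained proof, including the coloring lemma on which "trim and cut" depends. For $p<\infty$ the parameter $\varrho$ of that algorithm is taken in the range $\tau<\varrho<p$. The original statement also admits $\varrho=\tau$, and we show by an example that the equivalence of norms is false there.

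## 1. Introduction

A surface can be compressed by writing it as a combination of a few piecewise linear hat functions (Courant elements), drawn from different levels of a nested sequence of triangulations. One would like to know which functions can be approximated in this way at a given rate, and which procedures attain that rate.

Karaivanov, Petrushev and Sharpley [10] answered both questions for locally regular triangulations, whose angles may be arbitrarily small. Let $0<p\le\infty$, let $\alpha>0$ (with $\alpha>1$ if $p=\infty$), and put $1/\tau=\alpha+1/p$. Their main result, [10, Theorem 5.1], states that best $n$-term approximation in $L_p$ generates the approximation space $A^\alpha_\tau=B^\alpha_\tau(\mathcal T)$. So do the algorithms "threshold" ($p<\infty$), "trim and cut", and "push the error" ($p=\infty$). The last two grew out of [5] and [3], respectively.

Our purpose is to prove this theorem more simply. One correction is needed. For $p<\infty$, "trim and cut" has a parameter $\varrho$, and [10] allows $\tau\le\varrho<p$. The argument indicated there requires an auxiliary exponent in $(\tau,\varrho]$, so it does not reach $\varrho=\tau$. We prove the theorem for $\tau<\varrho<p$ and give a counterexample at $\varrho=\tau$.

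The proof in [10] rests on norm equivalences, embeddings and, for $p<\infty$, a Bernstein estimate from Karaivanov and Petrushev [9]. It also uses an inverse theorem of Davydov and Petrushev [2]. Each of the two structured algorithms is analyzed twice, first for one function and then for a sum of two functions of different smoothness, and an interpolation argument joins the results. Dahmen and Petrushev [1] later extended "push the error" to general multiresolution frameworks. They showed that their improved scheme captures all rates of best approximation, by proving that its term count is quasi-semi-additive. We do not treat that extension.

Our proof is a single cycle of inequalities. It passes through the algorithmic errors, the coefficients, the local approximation errors and the best errors. Four observations keep it short.

1. One function, $W(\varepsilon)=\sum_\theta\min\{1,(x_\theta/\varepsilon)^\varrho\}$, formed from the normalized coefficients $x_\theta$, controls all three algorithms. Integrating it in $\varepsilon$ replaces the two-function lemmas and the interpolation argument.
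2. For $p<\infty$, the error of "trim and cut" is bounded pointwise by the sum of the absolute values of the terms below the threshold. It therefore needs no separate $L_p$ analysis.
3. The Bernstein estimate follows from a Remez inequality and Hölder's inequality, with no decomposition into branches, chains or rings. The argument is the same for all $p$ and for local errors in any $L_\eta$ with $\eta<p$. The required equivalence of $B$-norms is then a by-product of the cycle.
4. The coloring lemma follows from one greedy labeling of vertices and edges.

Several ingredients are known. Lemma 2.1 is a version of a standard estimate (see [11] and [9]), which we prove by Hedberg's splitting [8]. Truncated sums such as $W$ are familiar in the theory of thresholding. The quasi-interpolant estimates are those of [9], and the telescoping argument in §4 is classical [4, Chapter 7]. From [10] we keep the counting of leaves and branching cells, the separation of final from non-final cells, and the sorting of levels by residue. Gulgowski, Kamont and Passenbrunner [6, §3] also combine a Remez-type condition with Hölder's inequality, gaining a power of a relative measure that is then summed over the ancestors of an atom. Apart from elementary facts, the only result we use without proof is Hardy's inequality.

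Section 2 contains the definitions and three elementary lemmas. The algorithms are analyzed in §3 and best approximation in §4. The theorem and the counterexample are in §5, and §6 has some remarks. The coloring lemma is proved in the Appendix.

Constants $c,c_1,\dots$ are positive and may change from line to line. They depend only on the exponents involved, the parameters of $\mathcal T$, and the constants $c_0$ and $K$ introduced below.

## 2. Preliminaries

Throughout, $0<p\le\infty$, $\alpha>0$ if $p<\infty$, $\alpha>1$ if $p=\infty$, and $1/\tau:=\alpha+1/p$. In particular $\tau<p$, and $\tau<1$ if $p=\infty$. By $L_\infty(E)$ we mean $C(E)$.

### 2.1. Triangulations

Let $E\subset\mathbb R^2$ be a bounded polygonal domain, and let $\mathcal T_0,\mathcal T_1,\dots$ be finite triangulations of $E$ by closed triangles. Two distinct triangles of one level meet, if at all, in a common vertex or a common edge. As in [10], a boundary point at which $E$ touches itself counts as several points.

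We assume that $\mathcal T=\bigcup_m\mathcal T_m$ is *locally regular* (an *LR-triangulation*). This means that there are constants $M_0$, $N_0\ge3$, $0<r<\rho<1$ and $\delta>0$ such that:

- each $\Delta\in\mathcal T_m$ is the union of at least two and at most $M_0$ triangles of $\mathcal T_{m+1}$, its children, and each child $\Delta'$ satisfies $r|\Delta|\le|\Delta'|\le\rho|\Delta|$;
- at most $N_0$ triangles of $\mathcal T_m$ share a vertex, and the ratio of the areas of any two of them is at least $\delta$.

These constants and $\#\mathcal T_0$ are the parameters of $\mathcal T$.

Let $\mathcal S_m$ be the space of continuous piecewise linear functions on $\mathcal T_m$. The *cell* $\theta$ of level $m$ with center $v_\theta$ is the union of the triangles of $\mathcal T_m$ that have $v_\theta$ as a vertex. Cells with different levels or centers are regarded as distinct. The cells of level $m$ form the set $\Theta_m$, and $\Theta:=\bigcup_m\Theta_m$. Two cells *overlap* if their interiors meet. A cell overlaps at most $3N_0$ cells of its own level.

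The Courant element $\varphi_\theta\in\mathcal S_m$ equals $1$ at $v_\theta$ and $0$ at the other vertices of $\mathcal T_m$. Thus $\varphi_\theta\ge0$, $\sum_{\theta\in\Theta_m}\varphi_\theta=1$, and $S=\sum_{\theta\in\Theta_m}S(v_\theta)\varphi_\theta$ for $S\in\mathcal S_m$. Since $\varphi_{\theta'}$ vanishes on all triangles of its level outside $\theta'$,

$$
\operatorname{level}\theta'\le\operatorname{level}\theta\ \text{ and }\ \varphi_{\theta'}(v_\theta)>0\quad\Longrightarrow\quad\theta\subset\theta'. \tag{2.1}
$$

For $\Delta\in\mathcal T_m$, let $\Omega_\Delta$ be the union of the triangles of $\mathcal T_m$ that share a vertex with $\Delta$. Let $\mathcal G$ be either of the indexed families $\Theta$ and $(\Omega_\Delta)_{\Delta\in\mathcal T}$.

Call a point *generic* if it lies on no edge of any level. Almost every point is generic. A generic point $z$ lies in at most $3N_0$ members of $\mathcal G$ on each level. Their areas are comparable to the area of the triangle of that level containing $z$, which decreases at least geometrically. Hence, for $\kappa,a>0$,

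$$
\sum_{G\ni z,\ |G|\ge a}|G|^{-\kappa}\le ca^{-\kappa},\qquad \sum_{G\ni z,\ |G|\le a}|G|^{\kappa}\le ca^{\kappa}. \tag{2.2}
$$

**Lemma 2.1.** *If $0<s<t<\infty$ and $0\le y_G\le1$ for $G\in\mathcal G$, then*

$$
\Big\|\sum_G y_G|G|^{-1/t}\mathbb 1_G\Big\|_t^t\le c\sum_G y_G^s .
$$

*Proof.* Put $h:=\sum_G y_G^s|G|^{-1}\mathbb 1_G$. Consider a generic point at which $0<h<\infty$. Every $G$ containing it satisfies $y_G\le\min\{1,(h|G|)^{1/s}\}$. By (2.2), with sums over these $G$,

$$
\sum y_G|G|^{-1/t}\le\sum_{|G|\ge1/h}|G|^{-1/t}+h^{1/s}\sum_{|G|<1/h}|G|^{1/s-1/t}\le ch^{1/t}.
$$

Raise this to the power $t$ and use $\int h=\sum y_G^s$. $\square$

For real coefficients $(b_\theta)$ we always write $x_\theta:=|b_\theta||\theta|^{1/p}$. This is a fixed multiple of $\|b_\theta\varphi_\theta\|_p$. We have

$$
\Big\|\sum_\theta|b_\theta|\varphi_\theta\Big\|_p\le c\|x\|_{\ell_\tau}. \tag{2.3}
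$$

For $p<\infty$ this is Lemma 2.1 with $s=\tau$, $t=p$ and $y=x/\|x\|_{\ell_\tau}$. For $p=\infty$ it follows from $\|x\|_{\ell_1}\le\|x\|_{\ell_\tau}$. So if $x\in\ell_\tau$, the series $\sum b_\theta\varphi_\theta$ converges absolutely a.e. and unconditionally in $L_p$.

### 2.2. Local approximation and quasi-interpolants

We need the following inequality of Remez type. By a linear polynomial we mean one of degree at most one.

**Lemma 2.2.** *Let $P$ be a linear polynomial, $\Delta$ a triangle, $0<q<\infty$, and $F$ a measurable set with $|F\cap\Delta|\le|\Delta|/2$. Then*

$$
|\Delta|^{1/q}\|P\|_{L_\infty(\Delta)}\le c\|P\|_{L_q(\Delta\setminus F)}.
$$

*Proof.* By affine invariance we may fix $\Delta$, and we normalize $\|P\|_{L_\infty(\Delta)}=1$. Let $0<a<1/2$. If $|P|\le a$ somewhere on $\Delta$, then $|\nabla P|\ge c$, so the set $\{|P|\le a\}$ lies in a strip of width at most $ca$. For a small fixed $a$ this set covers at most a quarter of $\Delta$. Hence $|P|>a$ on a subset of $\Delta\setminus F$ of area at least $|\Delta|/4$. $\square$

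For $0<q<p$ and $\Delta\in\mathcal T_m$, define the normalized local norm and local error

$$
u_\Delta(g)_q:=|\Delta|^{1/p-1/q}\|g\|_{L_q(\Omega_\Delta)},\qquad e_\Delta(f)_q:=\inf_{S\in\mathcal S_m}u_\Delta(f-S)_q .
$$

Hölder's inequality gives $u_\Delta(g)_\eta\le c\,u_\Delta(g)_q\le c\|g\|_p$ for $0<\eta\le q<p$.

Fix $0<\eta<p$ and let $f\in L_\eta(E)$. On each $\Delta$ choose a linear polynomial $P_\Delta f$ whose $L_\eta(\Delta)$-distance from $f$ is at most $c_0$ times the least possible. Let $Q_mf\in\mathcal S_m$ be the function whose value at a vertex $v$ is the mean of the numbers $P_\Delta f(v)$, taken over the triangles $\Delta\in\mathcal T_m$ at $v$. With $Q_{-1}f:=0$, define the coefficients of $f$ by

$$
Q_mf-Q_{m-1}f=:\sum_{\theta\in\Theta_m}b_\theta\varphi_\theta,\qquad m\ge0. \tag{2.4}
$$

This covers both decompositions used in [10]. The operators $T_{m,\eta}$ there have exactly this form. The linear quasi-interpolant there arises when $P_\Delta$ is the orthogonal projection in $L_2(\Delta)$. That choice is admissible for $\eta\ge1$, since the projection is bounded on $L_\eta(\Delta)$, uniformly in $\Delta$ by affine invariance.

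Let $\Delta\in\mathcal T_m$ and $S\in\mathcal S_m$. Apply Lemma 2.2, with $F=\emptyset$, to $P_{\Delta'}f-S$ on each triangle $\Delta'\in\mathcal T_m$ in $\Omega_\Delta$. Averaging at the vertices of $\Delta$ gives

$$
\|Q_mf-S\|_{L_\infty(\Delta)}\le c|\Delta|^{-1/\eta}\|f-S\|_{L_\eta(\Omega_\Delta)}. \tag{2.5}
$$

The quasi-triangle inequality and an infimum over $S$ now give

$$
\|f-Q_mf\|_{L_\eta(\Delta)}\le c|\Delta|^{1/\eta-1/p}e_\Delta(f)_\eta. \tag{2.6}
$$

### 2.3. $B$-spaces

Write $e(f)_\eta:=(e_\Delta(f)_\eta)_{\Delta\in\mathcal T}$. The space $B^\alpha_\tau(\mathcal T)$ consists of the functions $f\in L_\tau(E)$ with $e(f)_\tau\in\ell_\tau$, and

$$
\|f\|_{B^\alpha_\tau(\mathcal T)}:=\|f\|_p+\|e(f)_\tau\|_{\ell_\tau}.
$$

As $1/p-1/\tau=-\alpha$, this is the definition in [10, (2.14)–(2.15)]. The next lemma shows in particular that $\|f\|_p$ is finite.

**Lemma 2.3.** *Let $0<\eta<p$, $f\in L_\eta(E)$ and $e(f)_\eta\in\ell_\tau$. Then $f\in L_p(E)$, the coefficients (2.4) satisfy $f=\sum b_\theta\varphi_\theta$, and*

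$$
\|x\|_{\ell_\tau}\le c\big(\|f\|_p+\|e(f)_\eta\|_{\ell_\tau}\big).
$$

*Proof.* Write $e_\Delta:=e_\Delta(f)_\eta$. Let $\theta\in\Theta_m$ with $m\ge1$, let $\Delta\in\mathcal T_m$ lie in $\theta$, and let $\Delta'$ be the parent of $\Delta$. By Lemma 2.2 and (2.6),

$$
x_\theta\le c|\Delta|^{1/p-1/\eta}\|Q_mf-Q_{m-1}f\|_{L_\eta(\Delta)}\le c(e_\Delta+e_{\Delta'}).
$$

Each triangle occurs here for boundedly many cells. For the finitely many cells of level $0$, (2.5) with $S=0$ gives $x_\theta\le c\,u_\Delta(f)_\eta$. Thus $x\in\ell_\tau$, and $Q_mf$ converges in $L_p$ by (2.3).

The limit is $f$. Indeed, (2.6) and Hölder's inequality give

$$
\|f-Q_mf\|_\eta^\eta\le c\sum_{\Delta\in\mathcal T_m}|\Delta|^{1-\eta/p}e_\Delta^\eta\le c|E|^{1-\eta/p}\,\|(e_\Delta)_{\Delta\in\mathcal T_m}\|_{\ell_p}^\eta\to0,
$$

because $(e_\Delta)\in\ell_\tau$ and $\tau<p$. Hence $f\in L_p$, and $u_\Delta(f)_\eta\le c\|f\|_p$ completes the estimate. $\square$

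## 3. Algorithms for $n$-term Courant approximation

Each algorithm begins by computing the coefficients (2.4). In this section we assume that $f=\sum b_\theta\varphi_\theta$ with $x\in\ell_\tau$. Fix $\varrho$ with $\tau<\varrho<p$ if $p<\infty$, and put $\varrho:=1$ if $p=\infty$. In both cases $\varrho>\tau$.

Given $\varepsilon>0$, call a set $Z\subset\Theta$ *heavy* if $\sum_{\theta\in Z}x_\theta^\varrho>\varepsilon^\varrho$, and *light* otherwise. Since $x\in\ell_\varrho$, there is a level $J$ such that all cells finer than $J$ together form a light set. Define

$$
W(\varepsilon):=\sum_{\theta\in\Theta}\min\{1,(x_\theta/\varepsilon)^\varrho\}.
$$

The cells of a heavy set contribute at least $1$ to this sum. This gives the following.

**Counting principle.** *A family of heavy sets in which each cell occurs at most $k$ times has at most $kW(\varepsilon)$ members.*

For $p<\infty$, Lemma 2.1 with $s=\varrho$, $t=p$ and $y_\theta=(x_\theta/\varepsilon)\mathbb 1_{\{x_\theta\le\varepsilon\}}$ gives

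$$
\Big\|\sum_{x_\theta\le\varepsilon}|b_\theta|\varphi_\theta\Big\|_p\le c\,\varepsilon\,W(\varepsilon)^{1/p}. \tag{3.1}
$$

We shall prove that the $n$-term error $\mathbb A_n(f)$ of each algorithm satisfies

$$
\mathbb A_n(f)\le c\,\varepsilon\,n^{1/p}\qquad\text{whenever } n\ge c_1W(\varepsilon). \tag{3.2}
$$

The algorithms in §3.2 and §3.3 take $\varepsilon$ as input and return an approximant $A_\varepsilon f$ that uses $n(\varepsilon)$ cells. For them,

$$
\mathbb A_n(f):=\inf\{\|f-A_\varepsilon f\|_p:\ n(\varepsilon)\le n\}.
$$

When $p=\infty$, our $\varepsilon$ is the quantity called $\varepsilon^*$ in [10]. This rescaling does not affect $\mathbb A_n$.

### 3.1. "Threshold" algorithm ($p<\infty$)

The algorithm keeps the $n$ terms $b_\theta\varphi_\theta$ of largest $L_p$-norm, that is, those with the largest $x_\theta$. Its error is denoted by $\mathbb A^T_n(f)$. If $n\ge W(\varepsilon)$, every term with $x_\theta>\varepsilon$ is kept. So (3.2) follows from (3.1).

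### 3.2. "Trim and cut" algorithm

The algorithm requires a coloring of the cells. Its existence is proved in the Appendix.

**Lemma 3.1 (Coloring lemma).** *The cells can be colored with $K=K(N_0)$ colors so that, whenever two distinct cells of one color overlap, their levels differ and the finer is contained in the coarser.*

Fix any coloring with this property and with $K$ colors, for instance the one in [10]. The *parent* of a cell is the finest coarser cell of the same color that contains it, if there is one. This turns $\Theta$ into a forest. Two distinct cells of one color overlap exactly when one descends from the other. Let $\mathcal D_\theta$ consist of $\theta$ and its descendants.

**• Description of the algorithm.**

*Trim.* Keep $\theta$ if $\mathcal D_\theta$ is heavy, and discard it otherwise. The kept cells form a finite forest that contains the parents of its members.

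*Cut.* Divide this forest into *chains*. These are the maximal descending paths in which every cell except the last has exactly one kept child. Run down each chain, closing a *segment* as soon as it becomes heavy or the chain ends. Every segment becomes light when its last cell is removed.

*Rewrite.* Let $\sigma=(\theta_1\supset\dots\supset\theta_\mu)$ be a segment with $\theta_\mu\in\Theta_m$, and put $g_\sigma:=\sum_jb_{\theta_j}\varphi_{\theta_j}\in\mathcal S_m$. Let $\mathcal X_\sigma$ be the set of cells of $\Theta_m$ that overlap $\theta_\mu$ and lie in $\theta_1$. Define

$$
A_\sigma:=\sum_{\theta\in\mathcal X_\sigma}g_\sigma(v_\theta)\varphi_\theta,\qquad A_\varepsilon f:=\sum_\sigma A_\sigma,\qquad n(\varepsilon):=\#\bigcup_\sigma\mathcal X_\sigma .
$$

The resulting $n$-term error is denoted by $\mathbb A^{TC}_n(f)$.

**• Error estimation.**

**Theorem 3.2.** *We have $n(\varepsilon)\le9N_0W(\varepsilon)$ and $\|f-A_\varepsilon f\|_p\le c\,\varepsilon\,W(\varepsilon)^{1/p}$, where the last factor is omitted for $p=\infty$. Hence $\mathbb A^{TC}_n$ satisfies (3.2).*

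*Proof.* The heavy segments are disjoint, so there are at most $W(\varepsilon)$ of them. The sets $\mathcal D_\theta$ belonging to the leaves of the kept forest are heavy and disjoint, so there are at most $W(\varepsilon)$ leaves. A light segment ends a chain, and hence ends at a leaf or at a branching cell. A finite forest has no more branching cells than leaves. So there are at most $3W(\varepsilon)$ segments, and each has $\#\mathcal X_\sigma\le3N_0$.

Now consider one segment, and put $H_\sigma:=\sum_{j<\mu}|b_{\theta_j}|\varphi_{\theta_j}\in\mathcal S_m$. By (2.1), $g_\sigma(v_\theta)=0$ for $\theta\in\Theta_m$ unless $\theta\subset\theta_1$. Therefore $g_\sigma-A_\sigma$ is the sum of the terms $g_\sigma(v_\theta)\varphi_\theta$ over those $\theta\in\Theta_m$ that do not overlap $\theta_\mu$. For these $\theta$, the function $\varphi_\theta$ vanishes on $\theta_\mu$, and $|g_\sigma(v_\theta)|\le H_\sigma(v_\theta)$ because $\varphi_{\theta_\mu}(v_\theta)=0$. Thus $|g_\sigma-A_\sigma|\le H_\sigma\mathbb 1_{R_\sigma}$, where $R_\sigma:=\theta_1\setminus\theta_\mu$. Summing, we obtain

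$$
|f-A_\varepsilon f|\le\sum_{\theta\ \mathrm{discarded}}|b_\theta|\varphi_\theta+\sum_\sigma H_\sigma\mathbb 1_{R_\sigma}. \tag{3.3}
$$

Let $p<\infty$. Each cell on the right of (3.3) occurs once and belongs to a light set, so it has $x_\theta\le\varepsilon$. The error bound follows from (3.1).

Let $p=\infty$, and fix a generic point $z$ and a color. The discarded cells of that color containing $z$ all belong to $\mathcal D_\theta$, where $\theta$ is the coarsest of them. They therefore contribute at most $\varepsilon$.

Moreover, $z$ lies in at most one set $R_\sigma$ of that color. Indeed, the first cells of two such segments would overlap, so one would descend from the other. But a kept descendant of $\theta_1$ outside $\sigma$ descends from $\theta_\mu$, and so it misses $R_\sigma$. Since $H_\sigma\le\varepsilon$, the right side of (3.3) is at most $2K\varepsilon$. $\square$

### 3.3. "Push the error" algorithm ($p=\infty$)

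Here $x_\theta=|b_\theta|$ and $\varrho=1$. A cell *sits on* $\theta$ if it overlaps $\theta$ and is at least as fine. Let $\mathcal Y_\theta$ be the set of cells sitting on $\theta$.

**• Description of the algorithm.**

*Prune.* Going from level $J$ to level $0$, put $\theta$ into $\Gamma_f$ if $\mathcal Y_\theta$ is heavy and no finer member of $\Gamma_f$ sits on $\theta$. Let $\Gamma$ be the set of cells on which some member of $\Gamma_f$ sits. Put $a_\theta:=b_\theta$ for $\theta\in\Gamma$ and $a_\theta:=0$ otherwise.

*Push.* Start with $R_{-1}:=0$. For $m=0,\dots,J$, write

$$
V_m:=R_{m-1}+\sum_{\theta\in\Theta_m}a_\theta\varphi_\theta=:\sum_{\theta\in\Theta_m}d_\theta\varphi_\theta .
$$

Call $\theta\in\Theta_m$ *significant* if $|d_\theta|>\varepsilon$. Let $\Lambda_m$ be the set of cells of level $m$ that overlap a significant cell of level $m$, and put $R_m:=\sum_{\theta\in\Theta_m\setminus\Lambda_m}d_\theta\varphi_\theta$. Finally,

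$$
A_\varepsilon f:=\sum_m\sum_{\theta\in\Lambda_m}d_\theta\varphi_\theta,\qquad n(\varepsilon):=\sum_m\#\Lambda_m .
$$

The resulting $n$-term error is denoted by $\mathbb A^P_n(f)$.

**• Error estimation.**

**Theorem 3.3.** *We have $\|f-A_\varepsilon f\|_\infty\le2\varepsilon$ and $n(\varepsilon)\le36N_0^3W(\varepsilon)$. Hence $\mathbb A^P_n$ satisfies (3.2).*

*Proof.* If $\theta\notin\Gamma$, then $\mathcal Y_\theta$ is light. The cells outside $\Gamma$ that contain a given generic point all sit on a coarsest one among them. Hence $\|f-\sum a_\theta\varphi_\theta\|_\infty\le\varepsilon$. Also $\|R_m\|_\infty\le\varepsilon$ for every $m$, and $\sum a_\theta\varphi_\theta-A_\varepsilon f=R_J$. This proves the error bound.

If $\theta\in\Theta_m\setminus\Gamma$, then $|d_\theta|=|R_{m-1}(v_\theta)|\le\varepsilon$. So all significant cells belong to $\Gamma$. Call a significant cell *final* if no finer significant cell sits on it.

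*Final cells.* Call a family of cells *flat* if its members of different levels do not overlap. A triangle lies in at most three members of a flat family that are at least as coarse as the triangle. Hence a cell sits on at most $3N_0$ members of a flat family.

The family $\Gamma_f$ is flat, so the counting principle applied to the sets $\mathcal Y_\theta$ gives $\#\Gamma_f\le3N_0W(\varepsilon)$. The final cells also form a flat family, and a member of $\Gamma_f$ sits on each of them. So there are at most $9N_0^2W(\varepsilon)$ final cells.

*The other significant cells.* Mark a triangle $\Delta\in\mathcal T_m$ if it lies in a significant cell of level $m$. On a marked triangle, $R_m=0$ and $\max|V_m|>\varepsilon$. For any $\Delta\in\mathcal T_m$ with parent $\Delta'$, comparison of values at the vertices gives

$$
\|R_m\|_{L_\infty(\Delta)}\le\|V_m\|_{L_\infty(\Delta)}\le\|R_{m-1}\|_{L_\infty(\Delta')}+\sum_{\theta\in\Theta_m,\ \theta\supset\Delta}|b_\theta|. \tag{3.4}
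$$

Suppose a marked triangle $\Delta_0$ contains a finer marked triangle. Choose one of least level, and let $\Delta_0\supset\Delta_1\supset\dots\supset\Delta_k$ be the path of children leading to it. Let $Z(\Delta_0)$ consist of the three cells at the vertices of each $\Delta_i$, $1\le i\le k$, on the level of $\Delta_i$. Iterating (3.4) along the path shows that $Z(\Delta_0)$ is heavy.

Each $\Delta_i$ with $i\ge1$ determines $\Delta_0$, which is its nearest marked proper ancestor. So a cell belongs to at most $N_0$ of the sets $Z(\Delta_0)$, and there are at most $N_0W(\varepsilon)$ such triangles $\Delta_0$. Every non-final significant cell has one of them among its triangles. Hence there are at most $3N_0W(\varepsilon)$ non-final significant cells.

Altogether there are at most $12N_0^2W(\varepsilon)$ significant cells. Each brings at most $3N_0$ cells into the approximant. $\square$

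*Remark 3.4.* In [10] the expansion is assumed to stop at level $J$, and on that level $\Gamma_f$ is selected by the test $|b_\theta|>\varepsilon$. The proof covers this variant as well. The sets $\mathcal Y_\theta$ with $\theta\in\Gamma_f$ are still heavy, and the pruned terms of level $J$ sum to at most $\varepsilon$ in absolute value at every point.

## 4. Best $n$-term Courant element approximation

Let $\Sigma_n$ be the set of linear combinations of at most $n$ Courant elements, with $\Sigma_0:=\{0\}$. Put $\sigma_n(f):=\inf_{S\in\Sigma_n}\|f-S\|_p$.

**Lemma 4.1.** *Let $0<s\le q<p$ and $g\in L_p(E)$. For every set $\mathcal H$ of at most $n$ triangles of $\mathcal T$,*

$$
\sum_{\Delta\in\mathcal H}u_\Delta(g)_q^s\le cn^{1-s/p}\|g\|_p^s .
$$

*Proof.* This is clear for $p=\infty$. For $p<\infty$ put $1/t:=1-q/p$. Hölder's inequality and Lemma 2.1, with $y_G\in\{0,1\}$, give

$$
\sum_{\Delta\in\mathcal H}u_\Delta(g)_q^q=\int_E|g|^q\sum_{\Delta\in\mathcal H}|\Delta|^{-1/t}\mathbb 1_{\Omega_\Delta}\le c\|g\|_p^q\,n^{1/t}.
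$$

This is the case $s=q$. Hölder's inequality for sums gives the case $s<q$. $\square$

**Theorem 4.2 (Bernstein estimate).** *If $0<s\le\eta<p$, $n\ge1$ and $S\in\Sigma_n$, then*

$$
\sum_{\Delta\in\mathcal T}e_\Delta(S)_\eta^s\le cn^{1-s/p}\|S\|_p^s .
$$

*Proof.* Fix $q\in(\eta,p)$, put $\gamma:=1/\eta-1/q$, and fix a representation of $S$ with at most $n$ terms. Let $F_m$ be the union of the cells of level greater than $m$ in this representation. For $\Delta\in\mathcal T_m$ put $w_\Delta:=|F_m\cap\Omega_\Delta|/|\Omega_\Delta|$. We claim that

$$
e_\Delta(S)_\eta\le c\,w_\Delta^\gamma\,u_\Delta(S)_q. \tag{4.1}
$$

If $F_m$ covers more than half of some triangle of $\mathcal T_m$ in $\Omega_\Delta$, then $w_\Delta\ge c$. In that case (4.1) follows by approximating $S$ by $0$.

Otherwise, let $S'\in\mathcal S_m$ be the sum of the terms of level at most $m$. Since $S'=S$ outside $F_m$, Lemma 2.2 on each triangle gives $\|S'\|_{L_q(\Omega_\Delta)}\le c\|S\|_{L_q(\Omega_\Delta)}$. By Hölder's inequality,

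$$
\|S-S'\|_{L_\eta(\Omega_\Delta)}\le|F_m\cap\Omega_\Delta|^\gamma\|S-S'\|_{L_q(\Omega_\Delta)}\le c\,w_\Delta^\gamma|\Delta|^\gamma\|S\|_{L_q(\Omega_\Delta)},
$$

which yields (4.1).

The cells of the representation consist of at most $N_0n$ triangles $D$. Each set $F_m\cap\Omega_\Delta$ is, up to a null set, a union of some of them. With $\kappa:=\min\{1,\gamma s\}$, estimate (2.2) at a generic point of each $D$ gives

$$
\sum_\Delta w_\Delta^{\gamma s}\le\sum_D\ \sum_{\Delta:\ \Omega_\Delta\supset D}\big(|D|/|\Omega_\Delta|\big)^\kappa\le cn .
$$

Only finitely many $w_\Delta$ are nonzero. Among the corresponding triangles, let $\mathcal H$ consist of the $n$ with the largest $u_\Delta:=u_\Delta(S)_q$, or of all of them if there are fewer than $n$. Each remaining one satisfies $u_\Delta^s\le n^{-1}\sum_{\mathcal H}u_{\Delta'}^s$. Hence

$$
\sum_\Delta w_\Delta^{\gamma s}u_\Delta^s\le\Big(1+\frac1n\sum_\Delta w_\Delta^{\gamma s}\Big)\sum_{\Delta\in\mathcal H}u_\Delta^s\le cn^{1-s/p}\|S\|_p^s
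$$

by Lemma 4.1. Together with (4.1), this proves the theorem. $\square$

We shall use Hardy's inequality [7, Theorem 326]: if $\lambda>1$ and $a_j\ge0$, then

$$
\sum_{n\ge1}\Big(\frac1n\sum_{j=1}^na_j\Big)^\lambda\le\Big(\frac{\lambda}{\lambda-1}\Big)^\lambda\sum_{j\ge1}a_j^\lambda .
$$

**Theorem 4.3.** *If $0<\eta<p$ and $f\in L_p(E)$, then*

$$
\|e(f)_\eta\|_{\ell_\tau}\le c\Big(\|f\|_p+\big\|(n^{-1/p}\sigma_n(f))_{n\ge1}\big\|_{\ell_\tau}\Big).
$$

*Proof.* Choose $0<s<\min\{1,\eta,\tau\}$, so that $g\mapsto e_\Delta(g)_\eta^s$ is subadditive. Let $(e^*_n)$ be the nonincreasing rearrangement of $e(f)_\eta$, and write $\sigma_j:=\sigma_j(f)$.

Fix $n$ and let $2^l\le n<2^{l+1}$. For $\xi>0$ and $0\le k\le l$, choose $S_k\in\Sigma_{2^k-1}$ with $\|f-S_k\|_p\le\sigma_{2^k-1}+\xi$. Then $S_0=0$ and

$$
e_\Delta(f)_\eta^s\le u_\Delta(f-S_l)_\eta^s+\sum_{k=1}^le_\Delta(S_k-S_{k-1})_\eta^s .
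$$

Sum this over any $n$ triangles. Apply Lemma 4.1 to the first term, and Theorem 4.2 to each $S_k-S_{k-1}\in\Sigma_{2^{k+1}}$. Letting $\xi\to0$ and using the monotonicity of $\sigma_j$, we obtain

$$
n(e_n^*)^s\le c\sum_{k=0}^l2^{k(1-s/p)}\sigma_{2^k-1}^s\le c\sum_{j=1}^n\big(j^{-1/p}\sigma_{j-1}\big)^s .
$$

Hardy's inequality with $\lambda=\tau/s$ gives $\sum_n(e_n^*)^\tau\le c\sum_j(j^{-1/p}\sigma_{j-1})^\tau$. Since $\sigma_0=\|f\|_p$, the theorem follows. $\square$

## 5. Approximation spaces for algorithms

Let $\mathbb A$ be one of $\sigma$, $\mathbb A^T$, $\mathbb A^{TC}$, $\mathbb A^P$. The space $A^\alpha_\tau(L_p,\mathcal T;\mathbb A)$ consists of the functions $f\in L_p(E)$ for which

$$
\|f\|_{\mathbb A}:=\|f\|_p+\Big(\sum_{n\ge1}\big(n^\alpha\mathbb A_n(f)\big)^\tau\frac1n\Big)^{1/\tau}=\|f\|_p+\big\|(n^{-1/p}\mathbb A_n(f))\big\|_{\ell_\tau}
$$

is finite. If an algorithm yields no approximant with at most $n$ terms for some $f$, we set $\mathbb A_n(f)=\infty$. Thus $\sigma_n(f)\le\mathbb A_n(f)$ in all cases.

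**Theorem 5.1.** *Let $\mathcal T$ be an LR-triangulation of a bounded polygonal domain $E\subset\mathbb R^2$. Let the algorithms start from the decomposition (2.4), with any fixed $0<\eta<p$.*

(a) *If $p=\infty$, $\alpha>1$ and $\tau=1/\alpha$, then*

$$
A^\alpha_\tau(L_\infty,\mathcal T;\mathbb A^P)=A^\alpha_\tau(L_\infty,\mathcal T;\mathbb A^{TC})=A^\alpha_\tau(L_\infty,\mathcal T;\sigma)=B^\alpha_\tau(\mathcal T).
$$

(b) *If $0<p<\infty$, $\alpha>0$, $1/\tau=\alpha+1/p$, and "trim and cut" is run with $\tau<\varrho<p$, then*

$$
A^\alpha_\tau(L_p,\mathcal T;\mathbb A^{TC})=A^\alpha_\tau(L_p,\mathcal T;\mathbb A^{T})=A^\alpha_\tau(L_p,\mathcal T;\sigma)=B^\alpha_\tau(\mathcal T).
$$

*In both cases the corresponding "norms" are equivalent.*

*Proof.* Let $\mathbb A$ be one of the algorithms listed for the given $p$. Suppose first that $f=\sum b_\theta\varphi_\theta$ with $x\in\ell_\tau$. The function $W$ is nonincreasing and tends to $0$ at infinity. With $c_1$ from (3.2), put

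$$
\varepsilon_n:=\inf\{\varepsilon>0:\ c_1W(\varepsilon)\le n\}.
$$

Then $n^{-1/p}\mathbb A_n(f)\le c\varepsilon_n$ by (3.2). Moreover, $\varepsilon_n>\varepsilon$ implies $n<c_1W(\varepsilon)$. Therefore

$$
\sum_{n\ge1}\varepsilon_n^\tau=\int_0^\infty\tau\varepsilon^{\tau-1}\#\{n:\varepsilon_n>\varepsilon\}\,d\varepsilon\le c_1\int_0^\infty\tau\varepsilon^{\tau-1}W(\varepsilon)\,d\varepsilon=\frac{c_1\varrho}{\varrho-\tau}\sum_\theta x_\theta^\tau .
$$

With (2.3), this gives $\|f\|_{\mathbb A}\le c\|x\|_{\ell_\tau}$.

Combining this bound with Lemma 2.3 and Theorem 4.3, we obtain

$$
\|f\|_\sigma\le\|f\|_{\mathbb A}\le c\|x\|_{\ell_\tau}\le c\big(\|f\|_p+\|e(f)_\eta\|_{\ell_\tau}\big)\le c\|f\|_\sigma \tag{5.1}
$$

for every $f\in L_p(E)$ with $e(f)_\eta\in\ell_\tau$. By Theorem 4.3, this condition holds whenever $\|f\|_\sigma$ is finite, and hence whenever $\|f\|_{\mathbb A}$ is finite.

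So, for every $\eta\in(0,p)$, the three conditions $\|f\|_\sigma<\infty$, $\|f\|_{\mathbb A}<\infty$ and $e(f)_\eta\in\ell_\tau$ are equivalent, and the quantities in (5.1) are comparable. The quantity $\|f\|_\sigma$ does not depend on $\eta$. Taking $\eta=\tau$, and recalling from Lemma 2.3 that $B^\alpha_\tau(\mathcal T)\subset L_p(E)$, we identify the common space with $B^\alpha_\tau(\mathcal T)$. $\square$

The next example is not needed for the proof. It shows that the value $\varrho=\tau$ has to be excluded.

**Proposition 5.2.** *Let $E$ be a triangle, and let each refinement divide every triangle into $25$ congruent triangles similar to it. Take $p=2$, $\alpha=1/2$, $\varrho=\tau=1$, the linear quasi-interpolant, and any coloring with finitely many colors that has the property in Lemma 3.1. Then the ratio $\|f\|_{\mathbb A^{TC}}/\|f\|_{B^\alpha_\tau(\mathcal T)}$ is unbounded.*

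*Proof.* The interior of each $\Delta\in\mathcal T_m$ contains three consecutive collinear vertices of level $m+1$. Let $\theta^-,\theta_\Delta,\theta^+\subset\Delta$ be their cells, and put

$$
\psi_\Delta:=|\theta_\Delta|^{-1/2}\big(\varphi_{\theta_\Delta}-\tfrac12\varphi_{\theta^-}-\tfrac12\varphi_{\theta^+}\big).
$$

The norm $\|\psi_\Delta\|_2$ does not depend on $\Delta$. As a second difference of translates, $\psi_\Delta$ is orthogonal to linear polynomials. So $Q_k\psi_\Delta=0$ for $k\le m$, and $Q_k\psi_\Delta=\psi_\Delta$ for $k>m$. The coefficients (2.4) of a finite combination of the $\psi_\Delta$ are therefore the evident ones.

Let $K$ be the number of colors and $M\ge4K$ an integer. Choose disjoint sets $\mathcal H_1,\dots,\mathcal H_M$ of triangles with $\#\mathcal H_j=2^j$, and one more triangle $\Delta_1$, so that all these triangles have disjoint interiors. Let $\Delta_{i+1}$ be a child of $\Delta_i$ contained in $\theta_{\Delta_i}$. Define

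$$
f:=\sum_{j=1}^M2^{-j}\sum_{\Delta\in\mathcal H_j}\psi_\Delta+2^{-M}\sum_{i=1}^{M2^M}\psi_{\Delta_i}.
$$

Then $\|x\|_{\ell_1}=4M$. By (5.1) for the threshold algorithm and Theorem 5.1, $\|f\|_{B^\alpha_\tau(\mathcal T)}\le cM$.

Put $n_j:=M2^j/(4K)$. Let $1\le j\le M$ and $\varepsilon<2^{-j}$. The nested cells $\theta_{\Delta_i}$ each have $x_\theta=2^{-M}$, so those of some one color carry a total of at least $M/K$. The discarded ones among them lie in a single light set $\mathcal D_\theta$. Hence the kept ones carry at least $M/K-\varepsilon\ge M/(2K)$. A segment carries at most $\varepsilon+2^{-M}\le2^{1-j}$ of this total, and its last cell belongs to $\mathcal X_\sigma$. It follows that $n(\varepsilon)\ge n_j$.

For $n<n_j$, therefore, only thresholds $\varepsilon\ge2^{-j}$ enter the definition of $\mathbb A_n^{TC}(f)$. At such thresholds, the three cells of each $\psi_\Delta$ with $\Delta\in\mathcal H_j$ are discarded. By (2.1), each $A_\sigma$ is supported in the cells of $\sigma$ that have nonzero coefficients. So $A_\varepsilon f$ vanishes on the triangles of $\mathcal H_j$, and

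$$
\mathbb A^{TC}_n(f)\ge c\,(2^j4^{-j})^{1/2}=c\,2^{-j/2}\qquad(n<n_j).
$$

Each range $n_{j-1}\le n<n_j$, $1\le j\le M$, thus contributes at least $cM^{1/2}$ to $\sum_n n^{-1/2}\mathbb A_n^{TC}(f)$. Hence $\|f\|_{\mathbb A^{TC}}\ge cM^{3/2}$, and $M$ is arbitrary. $\square$

## 6. Concluding remarks

The algorithms enter the proof of Theorem 5.1 only through (3.2). Any other procedure that returns at most $n$ Courant elements and satisfies (3.2), for some $\varrho>\tau$, has the same approximation space.

The cycle (5.1) also shows that $\|x\|_{\ell_\tau}$ and $\|f\|_p+\|e(f)_\eta\|_{\ell_\tau}$ are equivalent norms on $B^\alpha_\tau(\mathcal T)$ for every $0<\eta<p$. In [10] these equivalences, which go back to [9], are prerequisites for the main theorem. Here they are consequences of its proof.

## Appendix. Coloring lemma

Put $L:=2N_0$. We first show that $L$ refinements separate disjoint vertices and edges.

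**Lemma A.1.** *Let each of $s,s'$ be a vertex or a closed edge of $\mathcal T_k$. If some $\Delta\in\mathcal T_{k+L}$ meets both, then $s\cap s'\neq\emptyset$.*

*Proof.* Let $\Delta_0\supset\dots\supset\Delta_L=\Delta$, with $\Delta_i\in\mathcal T_{k+i}$. Each of $s,s'$ meets $\Delta_0$ in a vertex or a side. If they are disjoint, then $\Delta$ contains a vertex $z$ of $\Delta_0$ and a point $y$ of the opposite side.

Every $\Delta_i$ then has $z$ as a vertex and $y$ on the opposite side, so each side of $\Delta_i$ passes through $z$ or $y$. As $\Delta_{i+1}\ne\Delta_i$, these two triangles cannot coincide near both points. Hence a second child of $\Delta_i$ contains $z$ or $y$.

The number of triangles of $\mathcal T_{k+i}$ containing $z$, plus the number containing $y$, therefore increases strictly with $i$. This sum lies between $2$ and $2N_0$, so it cannot increase $L$ times. $\square$

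The *faces* of $\mathcal T_m$ are its vertices, open edges and open triangles. Let $s_m(z)$ be the face containing a point $z$, and let $d_m(z)$ be its dimension, which is nonincreasing in $m$. Call a level $k$ *critical* for $z$ if $d_{k+L}(z)<d_k(z)$. The dimension drops at most twice, so a point has at most $2L$ critical levels.

We label the vertices and edges of $\mathcal T_0,\mathcal T_1,\dots$ in turn. A vertex or edge of $\mathcal T_i$ that lies in a face of $\mathcal T_{i-1}$ of the same dimension inherits the label of that face. The others are *new* and are then treated one at a time. A new face $s$ receives the least positive integer different from:

1. the labels already given to edges of $\mathcal T_i$ sharing an endpoint with $s$, if $s$ is an edge;
2. the labels of the vertices and edges of the triangles of $\mathcal T_k$ containing $s$, for every $k<i$ that is critical for the points of $s$.

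Rule 2 is unambiguous, because for all points of a new edge the critical levels below $i$ are those with $k\ge i-L$. For each $k<i$, at most two triangles of $\mathcal T_k$ contain $s$. So no label exceeds $2N_0+24L+1$. Furthermore:

$(*)$ *Two non-collinear edges of one level with a common endpoint have different labels.*

If one of them is new, this follows from rule 1. Otherwise they inherit their labels from two non-collinear edges of the preceding level with a common endpoint, and induction applies.

*Proof of Lemma 3.1.* A vertex of $\mathcal T_m$ has at most $N_0+1$ neighbors. We can therefore assign numbers from $1$ to $N_0+2$ to the vertices of $\mathcal T_m$ so that neighbors receive different numbers. The color of a cell of level $m$ with center $v$ consists of:

- the residue of $m$ modulo $L$;
- the number of $v$ on level $m$;
- a special symbol if $m<L$, and otherwise the dimension of $s_{m-L}(v)$, together with its label when that dimension is $0$ or $1$.

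The number of colors is bounded in terms of $N_0$.

Let $\theta$ and $\theta'$ be distinct overlapping cells of one color, with centers $v,w$ and levels $m\ge j$. If $m=j$, then $v$ and $w$ are neighbors, which is excluded. So $m-L\ge j$. Neither cell then has the special symbol, and $k:=j-L\ge0$. Put $d:=d_{m-L}(v)=d_k(w)$.

Suppose that $\theta\not\subset\theta'$. Since the cells overlap, $v$ lies in a triangle $\Delta\in\mathcal T_j$ of $\theta'$. By (2.1), $\varphi_{\theta'}(v)=0$, so $v$ lies on the side of $\Delta$ opposite to $w$. Consequently $d\le d_j(v)\le1$, and the faces $s_{m-L}(v)$ and $s_k(w)$ have the same label. We derive a contradiction in each of two cases.

*Case 1: $k$ is critical for $v$.* Then $d_k(v)>d_j(v)\ge d$. Let $i$ be the first level with $d_i(v)=d$, so that $k<i\le m-L$. The face $s_i(v)$ is new, and $s_{m-L}(v)$ carries its label. The triangle of $\mathcal T_k$ containing $\Delta$ contains $s_i(v)$ and has $s_k(w)$ as a face. By rule 2 the labels differ, a contradiction.

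*Case 2: $k$ is not critical for $v$.* Then $d_k(v)=d_j(v)$, so $s_k(v)$ lies on the line $\ell$ through the side of $\Delta$ opposite to $w$. By Lemma A.1, the closures of $s_k(v)$ and $s_k(w)$ meet. Since $w\notin\ell$, the face $s_k(w)$ must be an edge not contained in $\ell$. Thus $d=1$, and $s_k(v)$ is an edge whose label is carried by $s_{m-L}(v)$. The edges $s_k(v)$ and $s_k(w)$ are non-collinear, share an endpoint, and have the same label. This contradicts $(*)$.

Hence $\theta\subset\theta'$. $\square$
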